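# Learning the Structure of Tree-Shaped Decision Circuits in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameters of a deterministic and decomposable probabilistic circuit (PC) can be learned efficiently once its structure is given. In practice the structure must be learned as well, usually by recursive heuristics with no guarantee. We show that tree-shaped PCs whose sum nodes branch on a variable, a class that contains cutset networks and AND/OR trees, can be learned from samples alone in quasi-polynomial time. The guarantee is in KL divergence, and it needs no assumption on the depth, scopes, variable orders or weights. For circuits of logarithmic depth we also obtain polynomial sample complexity and an output no larger than the target. Quasi-polynomial cost is necessary for statistical query algorithms, and the cost becomes exponential if either restriction on the circuit is removed.

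## 1 INTRODUCTION

Probabilistic circuits (PCs) build distributions from sums and products in a way that keeps inference tractable [7]. When the structure is known, the number of samples needed to learn a PC has been bounded for tree-shaped sum-product networks [1] and for deterministic and decomposable PCs [16, 17]. In the deterministic case the learner is also efficient, as it only counts the samples that flow along each edge. Leland and Choi [16] leave open how to learn the structure. Exhaustive search does so from polynomially many samples, but takes exponential time. Practical learners instead alternate between splitting the data and splitting the variables [13, 20, 21], and may miss the true distribution.

Provable structure learners exist for special cases. Graphical models of bounded treewidth can be learned in polynomial time [8, 19, 5], but their factorization cannot change with the context. Distributions given by shallow decision trees have been learned from conditional samples [3], but these have no nested products. The algorithms of [12, 6] for mixtures take time exponential in the number of components, and a small circuit can have exponentially many components.

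This work treats *decision circuits*: tree-shaped PCs in which each sum node branches on one variable, and sums and products alternate to any depth. For size $S$ and $n$ variables, we learn the distribution to KL divergence $\epsilon$ in time $n^{O(\log S\,\log(S/\epsilon))}$. To our knowledge, this is the first subexponential-time guarantee for the class. For depth $D$ we obtain time $n^{O(D)}\mathrm{poly}(S/\epsilon)$, polynomially many samples, and an output of size at most $S$.

The main tool is a certificate for a candidate structure. Maximum likelihood matches the flow of each single edge. We show that a circuit which also matches the *joint* flows of every $O(\log(S/\epsilon))$ of its own edges is close to the target, however different the two structures are.

## 2 PRELIMINARIES

**Notation** The variables $X_1,\dots,X_n$ are Boolean, $n\ge2$, and we identify a variable with its index. We take $\epsilon,\delta\in(0,1/2)$. A *context* $\gamma$ is a conjunction of $|\gamma|$ literals, identified with its indicator function. Variables that it does not mention are *free*. Juxtaposition denotes conjunction, $\bar\ell$ is the negation of a literal $\ell$, and $P_\gamma=P(\cdot\mid\gamma)$.

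### 2.1 LEARNING FROM SAMPLES

The learner receives a size bound $S$ and independent samples from $P$. It must return $\hat P$ such that

$$\Pr[D_{\mathsf{KL}}(P\|\hat P)\le\epsilon]\ge1-\delta .$$

This also bounds the total variation distance $D_{\mathsf{TV}}$ and the Hellinger distance by $\sqrt{\epsilon/2}$.

Our algorithms use the samples only to estimate probabilities of contexts. There are $3^n$ contexts, so Hoeffding's inequality and a union bound give the following.

**Lemma 2.1.** *With probability $1-\delta$, a sample of size $O((n+\log(1/\delta))/\xi^2)$ estimates $P(\gamma)$ to within $\xi$ for all contexts $\gamma$ at once.*

### 2.2 PROBABILISTIC CIRCUITS

**Definition 2.2** (Decision circuits)**.** A *decision circuit* $Q$ with scope $B\subseteq[n]$ is a tree of one of three forms.

1. The constant $1$, if $B=\emptyset$.
2. A *product node* $Q=\prod_cQ_c$, where the scopes of the $Q_c$ partition $B$.
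3. A *decision node* on a variable $j\in B$,
$$Q(x)=\theta_0\,\mathbb 1[x_j=0]\,Q_0(x)+\theta_1\,\mathbb 1[x_j=1]\,Q_1(x),$$
where $\theta_0,\theta_1\ge0$ sum to one and $Q_0,Q_1$ have scope $B\setminus\{j\}$.

The *size* is the number of decision nodes, which is at least $|B|$. The *depth* is the largest number of decision nodes on a path.

These PCs are smooth, deterministic and decomposable. They are the weighted AND/OR trees of [9], except that each branch may use its own variable order and factorization. A cutset network [21] with $L$ Chow–Liu leaves is a decision circuit of size $O(Ln^2)$. Indeed, conditioning on a centroid splits a Chow–Liu tree into independent trees on at most half of the variables, which gives size at most $n^2$ by induction.

By an *edge* we mean one of the two weighted edges below a decision node. An assignment $x$ induces a subtree $\mathsf{tree}(x)$, which follows $x$ at decision nodes and takes all children at product nodes.

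**Definition 2.3** (Edge variables)**.** For $i\in B$, let $E_i(x)$ be the unique edge of $\mathsf{tree}(x)$ that decides $X_i$, and let $E_I=(E_i)_{i\in I}$. The context $\gamma_e$ of an edge $e$ consists of the literals on the path from the root up to and including $e$.

Thus $Q(x)=\prod_i\theta_{E_i(x)}$. For an edge $e$ that decides $X_i$, the event $E_i=e$ is exactly $\gamma_e$. Every nonempty event $E_I=(e_i)_{i\in I}$ is therefore a context.

Fix a circuit $\mathcal C$ of size at most $S$ for the true distribution $P$.

**Definition 2.4** (Components)**.** Let $\mathcal C|\gamma$ be the tree obtained by replacing each decision node on a variable fixed by $\gamma$ with the matching child. The *components of $\gamma$* are the maximal subtrees of $\mathcal C|\gamma$ rooted at decision nodes. Their scopes partition the free variables, and we identify a component with its scope.

**Lemma 2.5.** *(1) If $P(\gamma)>0$, the components of $\gamma$ are mutually independent under $P_\gamma$. (2) If $\gamma'$ extends $\gamma$, each component of $\gamma'$ lies in a component of $\gamma$. Those lying in a given component $K$ have total size at most the size of $K$.*

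*Proof.* Substituting $\gamma$ into the circuit leaves a product of nonnegative functions, one for each component, which gives (1). A further substitution acts within each component and only deletes decision nodes, which gives (2). □

## 3 CERTIFYING A STRUCTURE

### 3.1 JOINT FLOWS DETERMINE THE DISTRIBUTION

The closed-form maximum likelihood estimate makes the law of each $E_i$ agree with the data. This can be done for every structure, so it says nothing about whether the structure is right. We therefore compare several edge variables at once.

**Definition 3.1** (Joint flow error)**.** Let $Q$ be a decision circuit with scope $B$, and let $P$ be any distribution whose variables include $B$. For $I\subseteq B$, let $t_I(P,Q)$ be the total variation distance between the laws of $E_I$ under $P$ and under $Q$, where the edge variables are those of $Q$. Set
$$d_k(P,Q)=\max_{|I|\le k}t_I(P,Q).$$

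From now on we fix

$$k=2\left\lceil\log_{9/8}\frac{96n^4S}{\epsilon^2}\right\rceil=O(\log(S/\epsilon)),\qquad\eta=\frac{\epsilon^2}{192\,n^2S\,(n+1)^k}. \tag{1}$$

**Theorem 3.2** (Certificate)**.** *Let $P$ have a decision circuit of size at most $S$. Let $Q$ be a decision circuit of any size on the same variables, with $d_k(P,Q)\le\eta$. Obtain $\tilde Q$ by replacing each weight $\theta$ of $Q$ with $(\theta+\lambda)/(1+2\lambda)$, where $\lambda=\epsilon/(8n)$. Then $D_{\mathsf{KL}}(P\|\tilde Q)\le\epsilon$.*

The contexts of the unknown circuit can contain up to $n$ literals, so we cannot enumerate them. The next lemma shows that every context is nevertheless close to a low-order function of the edge variables of $Q$. It is a version of the Efron–Stein decomposition [10] adapted to a circuit, and its rate of decay depends on neither size nor depth.

**Lemma 3.3** (Contexts have low order)**.** *Let $Q$ be a decision circuit with scope $B$. Let $\alpha$ be a context on $B$ or the zero function, and let $\mu=Q(\alpha)$. There are functions $(F_I)_{I\subseteq B}$ with $F_\emptyset=\mu$ such that:*

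1. *$\alpha=\sum_IF_I$ at every point;*
2. *$F_I$ is a function of $E_I$, and $|F_I|\le1$;*
3. *under $Q$, the $F_I$ are pairwise orthogonal and have mean zero for $I\ne\emptyset$;*
4. *$W:=\sum_I(9/8)^{|I|}\,\mathbb E_Q[F_I^2]\le\sqrt\mu$.*

*Proof.* We induct on the circuit. If $B=\emptyset$, then $\mu\in\{0,1\}$ and the claim is immediate.

At a product node, $\alpha$ factors over the scopes $B_c$ of the children. Put $F_I=\prod_cF^c_{I\cap B_c}$. Properties 1–3 are inherited, and $W=\prod_cW_c\le\prod_c\sqrt{\mu_c}=\sqrt\mu$.

At a decision node on $j$, apply the lemma to $Q_b$ and the restriction of $\alpha$ to $x_j=b$. This gives $\mu_b$, $F^b_I$ and $W_b$, and $\mu=\sum_b\theta_b\mu_b$. Put

$$F_{\{j\}}(x)=\mu_{x_j}-\mu,\qquad F_I(x)=F^{x_j}_I(x)\quad\text{for nonempty }I\not\ni j,$$

and let $F_I=0$ for the remaining nonempty sets. Since $Q$ is a tree, every edge variable determines $x_j$. Properties 1 and 2 follow, and property 3 follows by conditioning on $x_j$. With $V=\sum_b\theta_b\mu_b^2-\mu^2$,

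$$W=\mu^2+\tfrac98V+\sum_b\theta_b(W_b-\mu_b^2)=\sum_b\theta_bW_b+\frac V8\le\sum_b\theta_b\Big(\sqrt{\mu_b}+\frac{\mu_b^2}8\Big)-\frac{\mu^2}8 .$$

The function $\sqrt t+t^2/8$ has second derivative $(1-t^{-3/2})/4$, so it is concave on $[0,1]$. Jensen's inequality now gives $W\le\sqrt\mu$. □

This approximation holds under $Q$, whereas the data come from $P$. To transfer it we use the squaring argument from Razborov's proof [22] of Bazzi's theorem [2].

**Lemma 3.4.** *For every distribution $P$ and decision circuit $Q$ on $[n]$, and every context $\alpha$,*
$$P(\alpha)\le Q(\alpha)+n^2(8/9)^{k/2}+2(n+1)^k\,d_k(P,Q).$$

*Proof.* Write $\alpha=\ell_1\cdots\ell_m$ and $d=k/2-1$. Splitting according to the first false literal,
$$\alpha=1-\sum_{j=1}^m(1-\ell_j)\,\ell_1\cdots\ell_{j-1}.$$
Let $f_j$ be the sum of the terms with $|I|\le d$ in the decomposition of $\ell_1\cdots\ell_{j-1}$, and let $h=1-\sum_j(1-\ell_j)f_j$. By Lemma 3.3, each truncation has squared $L^2(Q)$ error at most $(8/9)^{d+1}$. Hence $\mathbb E_Q[(h-\alpha)^2]\le n^2(8/9)^{k/2}$.

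Wherever $\alpha=1$ we have $h=1$, so $h^2=\alpha+(h-\alpha)^2$ at every point. It follows that $P(\alpha)\le\mathbb E_P[h^2]$ and $\mathbb E_Q[h^2]\le Q(\alpha)+n^2(8/9)^{k/2}$.

Finally, $h$ is a sum of at most $1+n(n+1)^d\le(n+1)^{d+1}$ terms. Each is bounded by one and depends on at most $d+1$ edge variables. So $h^2$ is a sum of at most $(n+1)^k$ terms bounded by one, each depending on at most $k$ edge variables. The expectations of such a term under $P$ and $Q$ differ by at most $2d_k(P,Q)$. □

*Proof sketch of Theorem 3.2.* The full proof is in Appendix A.1. By assumption, $P$ and $Q$ nearly agree on the flows of $Q$. By Lemma 3.4, they also nearly agree on the flows of the unknown circuit $\mathcal C$. The log-likelihood ratio is a linear combination of edge indicators of the two circuits, so it has nearly the same mean under both distributions. This forces the divergence to be small. □

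## 4 STRUCTURE LEARNING RESULTS

A certificate does not yet tell us which circuit to try. There are three obstacles: (1) the variable at the root may have no visible effect on any other single variable, (2) a dependence between two sets of variables may appear only in a long context that we have not found, and (3) once a dependent set is split by mistake, the marginals on its parts need not have small decision circuits. Our main result overcomes these for every depth and all weights.

**Theorem 4.1** (Learning a Decision Circuit of Unknown Structure)**.** *Suppose that $P$ has a decision circuit of size at most $S$. There is an algorithm that uses*
$$n^{O(\log S\,\cdot\,\log(S/\epsilon))}\log(1/\delta)$$
*samples and time and, with probability $1-\delta$, returns a decision circuit $\hat P$ of size $n^{O(\log S)}$ with $D_{\mathsf{KL}}(P\|\hat P)\le\epsilon$.*

We can do better when little mass travels deep into the circuit. Let $\rho_D$ be the probability under $P$ that the induced subtree of $\mathcal C$ has a path with more than $D$ decision nodes.

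**Theorem 4.2** (Shallow Circuits)**.** *Under the same assumption, and given $D\ge1$, there is an algorithm that uses $\mathrm{poly}(S/\epsilon)\log(1/\delta)$ samples and time $n^{O(D)}\mathrm{poly}(S/\epsilon)\log(1/\delta)$. With probability $1-\delta$, it returns a decision circuit $\hat P$ of size at most $S$ with $D_{\mathsf{KL}}(P\|\hat P)\le\epsilon+n\rho_D$.*

For depth at most $D$ we have $\rho_D=0$. If instead all weights are at least a constant $c>0$, then $\rho_D\le S(1-c)^D$, and $D=O(\log(S/\epsilon))$ suffices.

### 4.1 THE UPPER BOUND

Ehrenfeucht and Haussler [11] learn a decision tree by searching for a literal below which a tree of half the size suffices. We use the same recursion at decision nodes. For product nodes, we never try to verify that a set of variables is independent of the unexplored remainder. We assume independence, and merge two sets only when we can prove that they lie in the same component. The point of the construction is that an unsuccessful attempt to model part of a small component always supplies such a proof.

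Let $R=\lceil\log_2(S+1)\rceil$, and put $\eta_r=\eta/(14n^2)^{R-r}$ for $0\le r\le R$. In this subsection, an *estimate* is a number within $\eta_0$ of the true value. At level $r\ge1$ we write $u=\eta_{r-1}$ and $w=7nu$. The algorithm consists of two procedures that call each other.

**Procedure $\mathsf{Split}_r(\gamma,B)$.** The input $B$ is a set of variables free in $\gamma$. If $B=\emptyset$, return the constant $1$. Otherwise, if $r=0$, fail. Otherwise, partition $B$ into singleton blocks and proceed as follows.

- **S1.** Run $\mathsf{Chain}_r(\gamma,A)$ on each block $A$. If a call fails, fail. Suppose that the call on some block $A$ returns a variable $j$. If $j\notin B$, return the pair $(i,j)$ for any $i\in A$. If $j\in B$, merge $A$ with the block of $j$ and restart S1.
- **S2.** Every call has now returned a circuit. Let $Q$ be their product. For nonempty $I\subseteq B$ with $|I|\le k$, let $m(I)$ be the number of blocks that meet $I$. Call $I$ *bad* if the estimate of $t_I(P_\gamma,Q)$ exceeds $(2m(I)-1)w$. If no set is bad, return $Q$. Otherwise, take an inclusion-minimal bad set, merge all blocks that meet it, and go to S1.

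**Procedure $\mathsf{Chain}_r(\gamma,A)$.** This builds a path of decision nodes, ending in one open slot. Initially the slot is the root, $\gamma'=\gamma$ and $A'=A$. To *advance past* a literal $\ell$ on variable $j$, replace $\gamma'$ by $\gamma'\bar\ell$ and $A'$ by $A'\setminus\{j\}$, and go to C1.

- **C1.** If $A'=\emptyset$, or the estimate of $P_\gamma(\gamma')$ is at most $2u$, fill the slot with the uniform product on $A'$ and return the circuit.
- **C2.** Otherwise, suppose that some literal $\ell$, on a variable $j$ free in $\gamma'$, has estimated $P_{\gamma'}(\ell)\le2u$. If $j\in A'$, put a decision node on $j$ in the slot. Its $\ell$-edge has weight $0$ and leads to a uniform product, and its other child is the new slot. Whether or not $j\in A'$, advance past $\ell$.
- **C3.** Otherwise, run $\mathsf{Split}_{r-1}(\gamma'\ell,A'\setminus\{j\})$ for every literal $\ell$ on every variable $j$ free in $\gamma'$, including variables outside $A'$. If all calls fail, fail. Otherwise, choose one that does not fail.
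  - **(a)** If it returns a pair $(i,j')$, return the variable $j'$.
  - **(b)** If it returns a circuit $Q'$ and $j\in A'$, put a decision node on $j$ in the slot. Its $\ell$-edge leads to $Q'$ and has the estimate of $P_{\gamma'}(\ell)$ as its weight. Its other child is the new slot. Advance past $\ell$.
  - **(c)** If it returns a circuit $Q'$ and $j\notin A'$, estimate $d_k(P_{\gamma'},Q')$. If the estimate is at most $2u$, fill the slot with $Q'$ and return the circuit. Otherwise, return the variable $j$.

Case (c) deals with obstacle (3). If the decision variable that we need lies outside the current block, then either the model learned on one side of it also works without it, or the block provably depends on it.

**Lemma 4.3** (Correctness)**.** *Assume that $P(\gamma)>0$ and that all estimates are accurate.*

1. *For $r\ge1$, let $A$ be a nonempty subset of a component $K$ of $\gamma$. Then $\mathsf{Chain}_r(\gamma,A)$ returns a circuit $Q$ on $A$ with $d_k(P_\gamma,Q)\le6n\eta_{r-1}$, or returns a variable of $K\setminus A$, or fails. It fails only if $K$ has size at least $2^r$.*
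2. *For $r\ge0$, $\mathsf{Split}_r(\gamma,B)$ returns a circuit $Q$ on $B$ with $d_k(P_\gamma,Q)\le\eta_r$, or returns a pair $i\in B$, $j\notin B$ lying in one component of $\gamma$, or fails. It fails only if $B$ meets a component of size at least $2^r$. It executes S1 at most $n$ times.*

*Proof sketch.* See Appendix A.2 for the full proof. Every merge is supported by a dependence that Lemma 2.5 rules out across components, so each block stays inside one component. Restricting a component of size less than $2^r$ leaves at most one component of size $2^{r-1}$ or more. The smaller child of its root supplies a call in C3 that cannot fail. □

*Proof of Theorem 4.1.* Run $\mathsf{Split}_R$ on the empty context with $B=[n]$. It cannot return a pair, and it cannot fail because $2^R>S$. By Lemma 4.3 it returns $Q$ with $d_k(P,Q)\le\eta$. Theorem 3.2 then gives the required $\hat P=\tilde Q$. It remains to bound the resources.

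*Size.* A chain has at most $n+1$ attached subcircuits, each a uniform product or a circuit from the level below. Its own path decides each variable at most once. By induction, every edge variable of every circuit that we construct takes at most $N=2(n+2)^R$ values. The output has size at most $nN=n^{O(\log S)}$.

*Samples.* If C1 does not stop the chain, then $P_\gamma(\gamma')\ge u$. If C2 does not apply either, then $P_{\gamma'}(\ell)\ge u$ for every literal on a free variable. Descending one level thus multiplies the probability of the context by at least $\eta_0^2$. Consequently, every context on which an estimate is conditioned has probability at least $\eta_0^{2R}$.

Suppose that all context probabilities are known to within
$$\xi=\eta_0^{2R+1}/(4N^k).$$
Then each conditional probability is known to within $4\xi/\eta_0^{2R}=\eta_0/N^k$. The distance $t_I$ involves at most $N^k$ contexts, whose probabilities under $Q$ are computed exactly from the circuit. Hence every estimate is within $\eta_0$.

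By (1) we have $R=O(k)$ and $1/\eta_0=n^{O(k)}$, so $1/\xi=n^{O(kR)}$. Lemma 2.1 gives the sample bound. That lemma covers all contexts at once, so it does not matter that the algorithm chooses them adaptively.

*Time.* Each call of $\mathsf{Split}_r$ makes at most $n^2$ calls of $\mathsf{Chain}_r$. Each of these makes at most $2n^2$ calls of $\mathsf{Split}_{r-1}$. There are therefore $n^{O(R)}$ calls, and each examines $(nN)^{O(k)}$ contexts. The total is $n^{O(kR)}\log(1/\delta)$. □

### 4.2 POLYNOMIALLY MANY SAMPLES

When only contexts of length at most $D$ matter, we can replace the greedy chain by dynamic programming over contexts, as Mehta and Raghavan [18] do for decision trees. The additional difficulty is that a product node has exponentially many possible partitions.

*Proof sketch of Theorem 4.2.* The full proof is in Appendix A.3. It has three steps: (1) in each short context, join two variables if they are detectably dependent in some short extension, (2) use the connected components of this graph as the only partition for that context, and (3) minimize the log-loss over the resulting circuits. The partition can be finer than the true one, so it may separate a set from the variable on which it should branch. That variable is then nearly independent of the set, and one of its two branches can replace both at almost no cost. □

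### 4.3 THE LOWER BOUND

A statistical query algorithm [14] accesses $P$ by asking for $\mathbb E_P[\phi]$ to within a tolerance $\tau$, for functions $|\phi|\le1$ of its choice. Both algorithms above are of this kind. The standard parity argument [14, 4, 15] shows how far they can be improved or extended in this model.

**Proposition 4.4.** *Consider an algorithm that makes $q$ queries of tolerance $\tau$ and achieves $D_{\mathsf{TV}}<1/4$ with probability $2/3$.*

1. *For decision circuits of depth $D\le\sqrt n$ and size at most $n+2^D$, it needs $q/\tau^2\ge n^{\Omega(D)}$. With $D=\lfloor\log_2n\rfloor$ and $S=2n$, this is $S^{\Omega(\log S)}$.*
2. *It needs $q/\tau^2=\Omega(2^n)$ for circuits of size $O(n^2)$ if either subcircuits may be shared, or the circuit is a tree with arbitrary deterministic sum nodes.*

*Proof.* For nonempty $T\subseteq[n]$, let $P_T$ be uniform on the assignments of even parity on $T$. Its density relative to the uniform distribution is $1+\chi_T$, where $\chi_T$ is the parity character. Answer each query with its mean under the uniform distribution. By Parseval's identity, that answer is invalid for at most $1/\tau^2$ sets $T$. Distinct $P_T$ are at distance $1/2$, so an output is correct for at most one of them. Averaging over the algorithm's randomness, a family of $F$ parities requires $q/\tau^2+1\ge2F/3$.

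For (1), take all $\binom nD\ge n^{D/2}$ sets of size $D$. Each $P_T$ is the product of a complete decision tree on $T$ and uniform variables.

For (2), take all nonempty sets. With sharing, two decision nodes per variable suffice to track the parity. Without sharing, split $T$ into halves. Write each parity class as the deterministic sum of two products of parity classes on the halves, and recurse. The resulting tree has size $O(n^2)$. □

The exponent in Theorem 4.2 is therefore optimal in this model up to a constant, and the exponent in Theorem 4.1 is optimal up to one logarithmic factor.

## 5 CONCLUSION

For tree-shaped PCs with decision nodes, we have removed the assumption of known structure at a quasi-polynomial cost, with no condition on depth or weights. The learned model is itself deterministic and decomposable. Several questions remain. For arbitrary depth our sample size and output size are quasi-polynomial, and the exponent exceeds the lower bound by a factor of $\log(S/\epsilon)$. We do not know whether the stronger guarantees of Theorem 4.2 have an analogue there. Our merging steps also rely on exact independence in the true circuit, so data that are only approximately described by a decision circuit would need a different argument.

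## A PROOFS

### A.1 PROOF OF THEOREM 3.2

*Proof.* Put $\beta=\epsilon^2/(48n^2S)$. By (1) and Lemma 3.4, $P(\alpha)\le Q(\alpha)+\beta$ for every context $\alpha$.

Write $E^{\mathcal C}_i$ and $E^Q_i$ for the edge variables of the two circuits. The values of $E_i^{\mathcal C}$ partition the cube into at most $2S$ contexts. Its laws under $P$ and $Q$ are therefore at distance
$$\sum_e\big(P(\gamma_e)-Q(\gamma_e)\big)_+\le2S\beta .$$
The two laws of $E_i^Q$ are at distance at most $\eta\le\beta$.

Smooth the weights of $\mathcal C$ in the same way as those of $Q$, obtaining $\tilde P$. Then
$$\Lambda:=\log\frac{\tilde P}{\tilde Q}=\sum_{i=1}^n\log\tilde\theta_{E_i^{\mathcal C}}-\sum_{i=1}^n\log\tilde\theta_{E_i^Q}.$$
Each summand takes values in an interval of length $\log(1+1/\lambda)\le1/\lambda$. Hence
$$\mathbb E_P[\Lambda]-\mathbb E_Q[\Lambda]\le\frac{3nS\beta}{\lambda}=\frac\epsilon2 .$$

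Every induced subtree has exactly $n$ edges, so $\tilde P\ge e^{-2n\lambda}P$ and $\tilde Q\ge e^{-2n\lambda}Q$. It follows that
$$\mathbb E_P[\Lambda]\ge D_{\mathsf{KL}}(P\|\tilde Q)-2n\lambda,\qquad-\mathbb E_Q[\Lambda]\ge D_{\mathsf{KL}}(Q\|\tilde P)-2n\lambda\ge-2n\lambda .$$
Adding these gives $D_{\mathsf{KL}}(P\|\tilde Q)\le\epsilon/2+4n\lambda=\epsilon$. □

### A.2 PROOF OF LEMMA 4.3

*Proof.* Part 2 holds for $r=0$, because every component has size at least one. Assume part 2 at level $r-1$. We prove part 1 and then part 2 at level $r$. All estimates have error at most $\eta_0\le u$.

**Variables returned by Chain.** The variables of $A\setminus A'$ are fixed by $\gamma'$. Thus a variable that is free in $\gamma'$ and outside $A'$ is also outside $A$.

In case (a), $i\in A'$ and $j'$ lie in one component of $\gamma'\ell$. By Lemma 2.5 they lie in one component of $\gamma$, which must be $K$. Moreover $j'\notin A'\setminus\{j\}$, and $j'\ne j$ because $j'$ is free in $\gamma'\ell$. Hence $j'\in K\setminus A$.

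In case (c), suppose that $j\notin K$. Then $X_j$ is independent of $X_{A'}$ under $P_{\gamma'}$, so
$$d_k(P_{\gamma'},Q')=d_k(P_{\gamma'\ell},Q')\le u .$$
The estimate is at most $2u$, and $j$ is not returned. A returned variable therefore lies in $K\setminus A$.

**Failure of Chain.** Suppose that $K$ has size less than $2^r$, and consider any execution of C3. By Lemma 2.5, at most one component of $\gamma'$ inside $K$ has size $2^{r-1}$ or more. If there is one, let $\ell$ be the literal leading to the smaller child of its root. If there is none, let $\ell$ be any literal on a variable of $A'$. In both cases, all components of $\gamma'\ell$ inside $K$ have size less than $2^{r-1}$. By induction, the call for $\ell$ does not fail.

**Circuits returned by Chain.** Let $\gamma_0=\gamma,\gamma_1,\dots,\gamma_T$ be the successive values of $\gamma'$. Each advance fixes a variable, so $T\le n$. These contexts have positive probability: the excluded literal has conditional probability at most $3u<1$ in C2, and its negation has conditional probability at least $u$ in C3.

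Let $Q_t$ be the subcircuit eventually built in the slot that is open when $\gamma'=\gamma_t$. Put
$$e_t=d_k(P_{\gamma_t},Q_t),\qquad\pi_t=P_\gamma(\gamma_t).$$
For $t<T$, let $\ell$ be the literal advanced past, and let $p=P_{\gamma_t}(\ell)$. Then $P_{\gamma_t}=pP_{\gamma_t\ell}+(1-p)P_{\gamma_{t+1}}$.

If the advance occurs in C2, then $p\le3u$. Either $Q_t=Q_{t+1}$, or $Q_t$ reaches $Q_{t+1}$ through an edge that is taken with probability one under both $Q_t$ and $P_{\gamma_{t+1}}$. In either case $d_k(P_{\gamma_{t+1}},Q_t)\le e_{t+1}$. Convexity of total variation gives $e_t\le3u+(1-p)e_{t+1}$.

If the advance occurs in C3(b), replacing the estimated weight by $p$ changes $Q_t$ by at most $u$ in total variation. Given $X_j$, the tuple $E_I$ is a function of the edge variables $E_{I\setminus\{j\}}$ of the corresponding child. Hence $e_t\le u+pu+(1-p)e_{t+1}$.

In both cases, $\pi_te_t\le3u+\pi_{t+1}e_{t+1}$. At termination $\pi_Te_T\le3u$, since C1 gives $e_T=0$ or $\pi_T\le3u$, and C3(c) gives $e_T\le3u$. Summing over $t$,
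$$e_0\le3(n+1)u\le6nu .$$
This proves part 1.

**Merges in Split.** We show that every block always lies in one component of $\gamma$. This holds initially, and merges in S1 preserve it by part 1.

Consider a minimal bad set $I$ in S2. If $m(I)=1$, part 1 bounds its estimate by $6nu+u\le w$, so $I$ is not bad. Thus $m(I)\ge2$, and the merge reduces the number of blocks.

Suppose that $I$ meets more than one component. Let $I_1$ be its intersection with one of them, and let $I_2=I\setminus I_1$. Then $m(I)=m(I_1)+m(I_2)$. Each edge variable depends only on the variables of its own block. Therefore $E_{I_1}$ and $E_{I_2}$ are independent under both $P_\gamma$ and $Q$. Total variation is subadditive over products, and neither $I_1$ nor $I_2$ is bad, so
$$t_I\le t_{I_1}+t_{I_2}\le(2m(I)-2)w+2u .$$
The estimate of $t_I$ is then at most $(2m(I)-2)w+3u\le(2m(I)-1)w$, a contradiction. All merged blocks therefore lie in one component.

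**Outputs of Split.** Every restart reduces the number of blocks, so S1 runs at most $n$ times. The claims about pairs and failure follow from part 1. If $Q$ is returned, no set is bad, and
$$d_k(P_\gamma,Q)\le(2n-1)w+u\le14n^2u=\eta_r .$$
This proves part 2. □

### A.3 PROOF OF THEOREM 4.2

*Proof.* In this proof, put
$$\lambda=\frac1{\lceil8n/\epsilon\rceil},\qquad\xi=\frac{\epsilon}{18n^2S^2\log(1/\lambda)} .$$
Candidate decision nodes take their weights from the grid $\{\lambda,2\lambda,\dots,1-\lambda\}$, apart from the weights $1/2$ in uniform products.

At each decision node of $\mathcal C$, choose a grid point $\tilde\theta_1$ in the open interval of length $2\lambda$ starting at $(1-2\lambda)\theta_1$. Both rounded weights satisfy $\tilde\theta_b\ge(1-2\lambda)\theta_b$. The rounded circuit $\tilde P$ thus has $D_{\mathsf{KL}}(P\|\tilde P)\le4n\lambda\le\epsilon/2$.

**Blocks.** Define
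$$\Delta(\alpha,\alpha'\mid\gamma)=\left|P(\gamma\alpha\alpha')-\frac{P(\gamma\alpha)P(\gamma\alpha')}{P(\gamma)}\right|,$$
with value zero if $P(\gamma)=0$. For a literal $\ell$, adding and subtracting $P(\gamma\alpha\ell)P(\alpha'\mid\gamma\alpha)$ gives
$$\Delta(\alpha\ell,\alpha'\mid\gamma)\le\Delta(\alpha,\alpha'\mid\gamma)+\Delta(\ell,\alpha'\mid\gamma\alpha). \tag{2}$$
For two literals, $\Delta$ does not depend on their signs.

For $|\gamma|\le D$, form a graph on the free variables. Join $i$ and $j$ if, for some extension $\gamma'$ of $\gamma$ that has $|\gamma'|\le D$ and leaves both free, a $\xi$-accurate estimate of $\Delta(X_i=1,X_j=1\mid\gamma')$ exceeds $\xi$. Here $\gamma'=\gamma$ is allowed, and each estimate is computed once and reused. Call the connected components of this graph the *blocks* of $\gamma$.

The blocks of an extension refine those of $\gamma$. By Lemma 2.5, each block lies in one component of $\gamma$. Suppose that $A$ is a block, $j\notin A$ is free, and $\alpha$ is a context on $A$ with $|\gamma|+|\alpha|\le D$. Iterating (2) gives
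$$\Delta(\alpha,X_j=b\mid\gamma)\le2n\xi. \tag{3}$$

**The dynamic program.** For a circuit $Q$, define its loss in context $\gamma$ by
$$L(Q;\gamma)=\mathbb E_P\big[\gamma(X)\log(1/Q(X))\big]=\sum_eP(\gamma\gamma_e)\log(1/\theta_e).$$
For each $|\gamma|\le D$, each block $A$ of $\gamma$ and each budget $s\le S$, we compute a circuit $Q(\gamma,A,s)$ on $A$ of size at most $s$, provided that some candidate fits the budget.

If $|\gamma|=D$, the only candidate is the uniform product. Otherwise, for each free variable $j$, write $\gamma^b$ for $\gamma$ extended by $X_j=b$. Let $\mathcal Q_{j,b}$ consist of the products $\prod_{A'}Q(\gamma^b,A',s_{A'})$, where $A'$ ranges over the blocks of $\gamma^b$ inside $A$ and the budgets $s_{A'}$ are arbitrary. The candidates are:

- for $j\in A$, decision nodes on $j$ with grid weights and children from $\mathcal Q_{j,0}$ and $\mathcal Q_{j,1}$;
- for $j\notin A$, the members of $\mathcal Q_{j,0}\cup\mathcal Q_{j,1}$.

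Among the candidates of size at most $s$, choose one that minimizes $L(\cdot\,;\gamma)$ to within $\xi$. Size and loss are additive over factors and children, so the budgets can be allocated by a polynomial-time knapsack computation. The output $\hat P$ is chosen in the same way among products over the blocks of the empty context, with total budget $S$. By induction, the edge contexts of $Q(\gamma,A,s)$ have length at most $D-|\gamma|+1$.

Every quantity above can be computed to the required accuracy from context probabilities known to within $1/\mathrm{poly}(S/\epsilon)$. For $\Delta$, we report zero when the conditioning context has estimated probability below $\xi/2$. Lemma 2.1 gives the sample bound. There are $n^{O(D)}S$ states, which gives the time bound.

**Comparison with the true circuit.** Let $s^*(\gamma,A)$ count the decision nodes of $\mathcal C|\gamma$ on variables in $A$. Define
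$$L^*(\gamma,A)=\sum_{i\in A}\mathbb E_P\big[\gamma(X)\log(1/\tilde\theta_{E_i^{\mathcal C}})\big],\qquad\mathrm{ex}(\gamma,A)=L\big(Q(\gamma,A,s^*(\gamma,A));\gamma\big)-L^*(\gamma,A).$$

Start from the blocks of the empty context. At a pair $(\gamma,A)$ with $|\gamma|<D$, let $j$ be the root variable of the component containing $A$. The *successors* of the pair are the pairs $(\gamma^b,A')$, where $b\in\{0,1\}$ and $A'$ is a block of $\gamma^b$ inside $A$. In every pair so reached, $\gamma$ is the path to a decision node of $\mathcal C$. Hence at most $nS$ pairs are reached.

Both $s^*$ and $L^*$ equal their sums over the successors, plus the contribution of the root node when $j\in A$. Also $s^*(\gamma,A)\ge|A|$. By induction from depth $D$, all circuits in the definition of $\mathrm{ex}$ exist. Let $Q_b\in\mathcal Q_{j,b}$ use the budgets $s^*$.

If $j\in A$, the decision node with the rounded true weights and children $Q_0,Q_1$ is a candidate within budget. Its loss exceeds $L^*(\gamma,A)$ by exactly the sum of $\mathrm{ex}$ over the successors.

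If $j\notin A$, both $Q_0$ and $Q_1$ are candidates within budget. We may assume $P(\gamma)>0$, since otherwise all losses vanish. Each $Q_b$ has at most $2S$ edges, and (3) applies to each of their contexts. Therefore
$$\min_bL(Q_b;\gamma)\le\sum_bP_\gamma(X_j=b)\,L(Q_b;\gamma)\le\sum_bL(Q_b;\gamma^b)+8nS\xi\log(1/\lambda).$$

In both cases, $\mathrm{ex}(\gamma,A)$ exceeds its sum over the successors by at most $9nS\xi\log(1/\lambda)-\xi$, including the error in selecting the minimizer.

When $|\gamma|=D$, we have $\mathrm{ex}(\gamma,A)\le P(\gamma)|A|$. For a fixed variable $i$, the reached pairs of this kind with $i\in A$ have disjoint contexts. Each of these contexts forces a path with more than $D$ decision nodes. Such pairs therefore contribute at most $n\rho_D$ in total.

Summing over all reached pairs, and allowing $\xi$ for the final selection,
$$\mathbb E_P[\log(1/\hat P)]\le\mathbb E_P[\log(1/\tilde P)]+9n^2S^2\xi\log(1/\lambda)+n\rho_D .$$
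The middle term equals $\epsilon/2$. Subtracting the entropy of $P$ gives $D_{\mathsf{KL}}(P\|\hat P)\le\epsilon+n\rho_D$. □
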